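\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand*{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}

\title{Database-Friendly Dimensionality Reduction\\ from $\ell_2$ to $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achlioptas showed that the Johnson-Lindenstrauss lemma holds for matrices with only two distinct entries. This fails when the target is $\ell_p$ with $p\in[1,2)$, where the standard embeddings use Gaussian entries or flatten the input first. We determine how many distinct entries are needed. For distortion $1\pm\varepsilon$ the answer is $\Theta(T)$, where $T=\max\{2,((2-p)/\varepsilon)^{1/(p+1)}\}$. If the matrix must have integer entries up to scaling, then entries of size $\Theta(T\sqrt{\log T})$ are necessary and sufficient. The constants are absolute, so the two-valued case $p=2$ appears as a limit. The upper bounds use independent entries and $k=\mathcal{O}(\varepsilon^{-2}\log n)$ rows. The lower bounds hold for any number of rows, even if the matrix depends on the data and each row has its own alphabet. We also quantify what flattening saves: on unit vectors with coordinates bounded by $N^{-1/2}$, the least error attainable with $m$ values is $(2-p)\binom{m+N}{m}^{-\Theta(1)}$, up to constant factors.
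\end{abstract}

\section{Introduction}\label{sec:intro}

The Johnson-Lindenstrauss (JL) lemma \cite{JL} maps any $n$ points of $\R^d$ linearly into $\mathcal{O}(\varepsilon^{-2}\log n)$ dimensions, changing each Euclidean distance by a factor of at most $1\pm\varepsilon$. A Gaussian matrix does the same when the target carries the $\ell_p$ norm, $p\in[1,2]$. That is, for every $n$-point set $X\subseteq\R^d$ there is a matrix $\Psi\in\R^{k\times d}$ with $k=\mathcal{O}(\varepsilon^{-2}\log n)$ and
\begin{equation}\label{eq:embed}
(1-\varepsilon)\|x-y\|_2\le\|\Psi x-\Psi y\|_p\le(1+\varepsilon)\|x-y\|_2\quad\forall\,x,y\in X.
\end{equation}
For $p=2$, the ``database-friendly'' projections of Achlioptas \cite{Ach} replace the Gaussian entries by random signs, so one bit per entry is enough at every accuracy.

For $p<2$ this is impossible. Any multiple $\Psi$ of a signed matrix satisfies
\[
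\|\Psi(e_1+e_2)\|_p^p+\|\Psi(e_1-e_2)\|_p^p=2^p\|\Psi e_1\|_p^p,
\]
which forces a distortion of at least $2^{1/p-1/2}$. The recent $\ell_2\to\ell_p$ embedding of Chiclana and Iwen \cite{CI} does use a signed matrix, but applies it only after two randomized Hadamard transforms have made the input flat. There are thus two extremes: two values suffice for very flat vectors, and a continuum of values suffices for all vectors. We ask what lies between them. \emph{How many distinct entries does an embedding of $\ell_2$ into $\ell_p$ need?}

The answer is governed by the quantity
\begin{equation}\label{eq:T}
T=T(p,\varepsilon)=\max\Big\{2,\ \Big(\frac{2-p}{\varepsilon}\Big)^{1/(p+1)}\Big\}.
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. In particular, they never depend on $p$.

\begin{theorem}\label{thm:main}
Let $p\in[1,2]$, $\varepsilon,\rho\in(0,1)$, $n\ge2$, and $k\ge C\varepsilon^{-2}\log(n/\rho)$. The random matrix $\Psi$ in \eqref{eq:psi} can be chosen so that, for every $n$-point set $X\subseteq\R^d$, it satisfies \eqref{eq:embed} with probability at least $1-\rho$, and so that it has either one of the following properties.
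\begin{enumerate}[(a)]
\item Its entries belong to a fixed set of at most $CT$ real numbers.
\item It is a scalar multiple of an integer matrix whose entries have absolute value at most $CT\sqrt{\log T}$.
\end{enumerate}
\end{theorem}

The embedding is
\begin{equation}\label{eq:psi}
\Psi=k^{-1/p}\beta_p^{-1}A,
\end{equation}
where $\beta_p^p=\E|Z|^p$ for a standard Gaussian $Z$, and the entries of $A\in\R^{k\times d}$ are independent copies of an explicit discrete random variable $\xi$. Our second result shows that both bounds are sharp, including the factor $\sqrt{\log T}$. It assumes nothing about how the matrix is generated or how many rows it has.

\begin{theorem}\label{thm:lower}
Let $p\in[1,2]$, $\varepsilon\in(0,1)$, and $d\ge T$. There is a set $X\subseteq\R^d$ of at most $C\varepsilon^{-5/2}$ points such that the following holds for every $k$ and every $\Psi\in\R^{k\times d}$ satisfying \eqref{eq:embed}.
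\begin{enumerate}[(a)]
\item Some row of $\Psi$ contains at least $cT$ distinct values.
\item If each row of $\Psi$ is a real multiple of a vector in $\{-M,\dots,M\}^d$, then $M\ge cT\sqrt{\log T}$.
\end{enumerate}
\end{theorem}

For the target $\ell_1$, the smallest alphabet therefore has $\Theta(\varepsilon^{-1/2})$ elements. An entry takes $\frac12\log_2(1/\varepsilon)+\mathcal{O}(1)$ bits if it is stored as an index into a table of values. In fixed-point format it takes $\frac12\log_2\log(1/\varepsilon)+\mathcal{O}(1)$ bits more.

Finally, we describe the exchange between the size of the alphabet and the flatness of the input. Call $x$ \emph{$N$-flat} if $\|x\|_\infty\le N^{-1/2}\|x\|_2$, and call a set $N$-flat if all differences of its elements are.

\begin{theorem}\label{thm:flat}
Let $p\in[1,2]$ and $\varepsilon\in(0,1)$, and let $m\ge2$ and $N\ge1$ be integers.
\begin{enumerate}[(a)]
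\item If $\varepsilon\ge C(2-p)\binom{m+N}{m}^{-c}$, then the guarantee of Theorem~\ref{thm:main} holds for all $N$-flat sets with a variable $\xi$ that takes at most $m$ values.
\item If $\varepsilon\le c(2-p)\binom{m+N}{m}^{-3}$ and $d\ge N\lceil T\rceil$, then there is a finite $N$-flat set $X\subseteq\R^d$ for which no matrix with at most $m$ values in each row satisfies \eqref{eq:embed}.
\end{enumerate}
\end{theorem}

Up to the constant in the exponent, $m$ and $N$ play symmetric roles. For fixed $p<2$, if either is bounded then the other must be polynomial in $1/\varepsilon$, yet $m=N=\mathcal{O}(\log(1/\varepsilon))$ is enough.

\subsection{Related Work}

The difference between the targets $\ell_2$ and $\ell_1$ is visible throughout the literature on efficient embeddings. The $\ell_1$ embeddings of Ailon and Chazelle \cite{AC} and of Dirksen, Mendelson, and Stollenwerk \cite{DMS} contain Gaussian variables. Dasgupta, Kumar, and Sarl\'os \cite[Section 6]{DKS} switch from signs to Gaussians when they pass to $\ell_1$. Matou\v{s}ek \cite{Mat} showed that signs suffice for $\ell_1$ on flat inputs. Chiclana and Iwen \cite[Lemma 3.6]{CI} treat all $p\in[1,2]$, bounding the bias of a signed matrix on a unit vector $x$ in terms of $\|x\|_3^3$.

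We know of no earlier work on the optimal alphabet for $p\ne2$, but standard tools give bounds on both sides. A Gaussian can be quantized to $m$ levels with $L_2$ error $\mathcal{O}(1/m)$ \cite{GL}, so $\mathcal{O}(1/\varepsilon)$ values suffice. In the other direction, $1/(p+1)$ is the planar case of the exponent $2(d-1)/(d+2p)$, known from the approximation of zonoids \cite{BLM} and from $\ell_p$ subspace sketches \cite{LLW}. Two columns over an alphabet of size $m$ can form $m^2$ distinct rows, however. Counting rows in the plane therefore gives only half of the correct exponent, and gives nothing if the alphabet varies from row to row.

Several of our tools are classical. We compare moments through characteristic functions, as Haagerup \cite{Haa} does, and use Lindeberg's replacement method and Gauss quadrature. Lemma~\ref{lem:inversion} is a quantitative form of the fact that $p$-th moments of translates determine a measure when $p$ is not even \cite{Rud,Kol}. The Mellin transform in Lemma~\ref{lem:mellin} is familiar from the study of variables whose quotient is Cauchy \cite{Kot}. Theorem~\ref{thm:flat}(a) uses the principle that generically placed atoms improve the rate in the central limit theorem \cite{AP,Bob,DF}. Those works fix the distribution, whereas we need estimates that are uniform in the number of atoms.

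\subsection{Our Contribution}

Let $\xi_1,\xi_2,\dots$ be independent copies of a random variable $\xi$. Define its \emph{bias} by
\[
b_N(\xi)=\sup_x\Big|\,\E\Big|\sum_jx_j\xi_j\Big|^p-\beta_p^p\Big|,
\]
where $x$ ranges over the $N$-flat unit vectors of all dimensions. Every vector is $1$-flat. We call $\xi$ \emph{admissible} if it is symmetric, has variance one, and has sub-gaussian norm at most a sufficiently large absolute constant. All of our upper bounds come from the following result.

\begin{theorem}\label{thm:bias}
Let $m\ge2$ and $N\ge1$ be integers. Each of the following statements holds for some admissible $\xi$, simultaneously for all $p\in[1,2]$.
\begin{enumerate}[(a)]
\item $\xi$ takes at most $m$ values, and $b_1(\xi)\le C(2-p)m^{-p-1}$.
\item A nonzero multiple of $\xi$ takes values in $\{-m,\dots,m\}$, and
\[
b_1(\xi)\le C(2-p)\big(\sqrt{\log m}/m\big)^{p+1}.
\]
\item $\xi$ takes at most $m$ values, and $b_N(\xi)\le C(2-p)\binom{m+N}{m}^{-c}$.
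\end{enumerate}
\end{theorem}

The lower bounds rest on two observations. First, equal entries in a row create zero coordinates in the vectors $\Psi(e_j-e_l)$. The $\ell_p$ norm is not smooth at such vectors, and an almost Euclidean section can tolerate only a small amount of this. Second, the rows of an accurate embedding must inherit the range of a Gaussian: on average, their largest entry exceeds their typical entry by a factor of order at least $\sqrt{\log T}$.

Our matrices are dense. The results concern the precision of their entries, and we make no claim about fast multiplication.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and recalls two classical tools. Section~\ref{sec:tech} reduces the upper bounds to the bias and constructs three alphabets. Section~\ref{sec:main} deduces Theorems~\ref{thm:bias}, \ref{thm:main}, and \ref{thm:flat}(a). Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and \ref{thm:flat}(b).

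\section{Preliminaries}\label{sec:prelim}

We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, and $g(s)=e^{-s^2/2}$ for its characteristic function. For a finite measure $\mu$ we put $\widehat\mu(s)=\int e^{\ii st}\,d\mu(t)$, and $\chi$ denotes the characteristic function of $\xi$. Note that $2/\pi\le\beta_p^p\le1$.

When $p=2$, every admissible variable has zero bias. We therefore assume $p\in[1,2)$ whenever we estimate a bias. In this range,
\[
|t|^p=c_p\int_0^\infty\frac{1-\cos st}{s^{p+1}}\,ds,\qquad c_p=\frac2\pi\Gamma(p+1)\sin\frac{\pi p}2,
\]
and both $c_p$ and $\sin(\pi p/2)$ lie between $c(2-p)$ and $C(2-p)$. Consequently, if $\mu$ and $\nu$ are finite positive measures with equal masses and finite second moments, then
\begin{equation}\label{eq:fourier}
\Big|\int|t+a|^p\,d(\mu-\nu)(t)\Big|\le c_p\int_0^\infty\frac{|\widehat\mu(s)-\widehat\nu(s)|}{s^{p+1}}\,ds\quad\forall\,a\in\R.
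\end{equation}

We use Gauss quadrature in the following form; see \cite[Chapter I]{Chi} and \cite[Section 1.4]{Gau}.

\begin{lemma}[Gauss quadrature]\label{lem:gauss}
Let $L$ be a linear functional on real polynomials with $L(P^2)>0$ for every nonzero $P$ of degree at most $r$. There is a unique positive measure $\sigma$ with $r$ atoms that agrees with $L$ on polynomials of degree at most $2r-1$. It satisfies $\int t^{2r}\,d\sigma\le L(t^{2r})$.

If $L$ is integration against a positive measure $\mu$ on an interval $I$, then the atoms lie in $I$, and $\int f\,d\sigma\le\int f\,d\mu$ for every smooth $\mu$-integrable $f$ with $f^{(2r)}\ge0$.
\end{lemma}

\section{Technical Ingredients}\label{sec:tech}

\subsection{Concentration of measure}

Since the rows of $\Psi$ are independent, its fluctuations are easy to control.

\begin{lemma}\label{lem:conc}
Let $\varepsilon\in(0,1)$, and let $\xi$ be admissible with $b_N(\xi)\le\varepsilon/4$. Then every $N$-flat unit vector $x$ satisfies
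\[
\prob{\big|\|\Psi x\|_p-1\big|>\varepsilon}\le2e^{-ck\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
The coordinates $Y_i$ of $Ax$ are independent and have sub-gaussian norm at most $C$. Hence $|Y_i|^p\le1+Y_i^2$ has sub-exponential norm at most $C$. By Bernstein's inequality \cite[Section 2.8]{Ver}, the average $k^{-1}\sum_i|Y_i|^p$ is within $\varepsilon/4$ of its mean with the stated probability. In that event,
\[
\big|\|\Psi x\|_p-1\big|\le\big|\|\Psi x\|_p^p-1\big|\le\frac{\varepsilon}{2\beta_p^p}\le\varepsilon.\qedhere
\]
\end{proof}

\subsection{Expected value of the $\ell_p$ norm}

We replace the variables $\xi_j$ by Gaussians in order of decreasing $|x_j|$. Only the first replacement sees the singularity of $|t|^p$. Every later one is smoothed by the Gaussians already present.

\begin{lemma}\label{lem:replace}
Suppose that $\xi$ has finite variance and that, for all $s,a\in\R$,
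\begin{equation}\label{eq:hyp}
|\chi(s)-g(s)|\le\eta s^4,\qquad\big|\E|\xi+a|^p-\E|Z+a|^p\big|\le c_p\eta.
\end{equation}
Then $b_1(\xi)\le Cc_p\eta$.
\end{lemma}

\begin{proof}
Let $x\in\R^d$ be a unit vector with $|x_1|\ge\dots\ge|x_d|$. Let $Z_1,\dots,Z_d$ be independent standard Gaussians, independent of the $\xi_j$, and put
\[
S_j=\sum_{l\le j}x_lZ_l+\sum_{l>j}x_l\xi_l.
\]
Conditioning on $\xi_2,\dots,\xi_d$ gives $|\E|S_0|^p-\E|S_1|^p|\le c_p\eta|x_1|^p\le c_p\eta$.

For $j\ge2$, let $v_j=\sum_{l<j}x_l^2$, so that $(j-1)x_j^2\le v_j\le1$. The characteristic functions of $S_{j-1}$ and $S_j$ differ by at most $\eta x_j^4s^4e^{-v_js^2/2}$. By \eqref{eq:fourier},
\[
\big|\E|S_{j-1}|^p-\E|S_j|^p\big|\le Cc_p\eta\,x_j^4v_j^{p/2-2}\le\frac{Cc_p\eta}{(j-1)^2}.
\]
Summing over $j$ completes the proof, because $\E|S_d|^p=\beta_p^p$.
\end{proof}

Our first alphabet is a composite quadrature rule. Fix an integer $r\ge1$. For $0\le j<r$, divide $[j,j+1]$ into $\lceil r2^{-j}\rceil$ equal intervals. We call these intervals and their reflections the \emph{cells of level $j$}. Together with the two unbounded cells $\pm[r,\infty)$, they partition $\R$ into at most $8r$ cells.

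\begin{lemma}\label{lem:real}
For every $r\ge1$ there is an admissible $\xi$, not depending on $p$, that takes at most $16r$ values and satisfies $b_1(\xi)\le Cc_pr^{-p-1}$.
\end{lemma}

\begin{proof}
For each cell $I$, let $\gamma_I$ be the restriction of $\gamma$ to $I$, and let $\sigma_I$ be its two-point Gauss quadrature. These measures agree on cubic polynomials. Let $\xi$ have law $\sum_I\sigma_I$. It is symmetric and has variance one, and Lemma~\ref{lem:gauss} gives $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Thus $\xi$ is admissible. We verify \eqref{eq:hyp} with $\eta=Cr^{-p-1}$.

For an unbounded cell, Taylor's formula at the origin and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:tail}
|\widehat\sigma_I(s)-\widehat\gamma_I(s)|\le2\min\{1,s^4\}\int_It^4\,d\gamma\le Cr^{-4}\min\{1,s^4\}.
\end{equation}
A cell of level $j$ has length $h\le2^j/r$ and mass $w\le he^{-j^2/2}$. Taylor's formula at a point of the cell gives
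\begin{equation}\label{eq:cell}
|\widehat\sigma_I(s)-\widehat\gamma_I(s)|\le2w\min\{1,h^4s^4\}.
\end{equation}
Since $\sum_j16^je^{-j^2/2}<\infty$, summing over all cells yields $|\chi(s)-g(s)|\le Cr^{-4}s^4$.

Now fix $a$ and write $E_I=|\int|t+a|^p\,d(\sigma_I-\gamma_I)|$. By \eqref{eq:fourier}, \eqref{eq:tail}, and \eqref{eq:cell}, we have $E_I\le Cc_pr^{-4}$ for the unbounded cells and $E_I\le Cc_pwh^p$ for the others. Suppose that a bounded cell lies at distance $D\ge h$ from $-a$. On this cell the fourth derivative of $|t+a|^p$ has absolute value at most $C(2-p)D^{p-4}$, so
\[
E_I\le Cc_pwh^4D^{p-4}\le Cc_pwh^p(h/D)^2.
\]
The cells of one level have the same length and disjoint interiors. Hence level $j$ contributes at most $Cc_pe^{-j^2/2}h^{p+1}\le Cc_p8^je^{-j^2/2}r^{-p-1}$ to $\sum_IE_I$. Summing over $j$ proves \eqref{eq:hyp}, and Lemma~\ref{lem:replace} applies.
\end{proof}

For integer entries we use a truncated discrete Gaussian.

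\begin{lemma}\label{lem:integer}
For every integer $r\ge C$ there is an admissible $\xi$, not depending on $p$, with $b_1(\xi)\le Cc_pr^{-p-1}$, a nonzero multiple of which is integer-valued and bounded by $4r\sqrt{\log r}$.
\end{lemma}

\begin{proof}
Let $\mu_0=r^{-1}\sum_{j\in\mathbb{Z}}\varphi(j/r)\delta_{j/r}$. By Poisson summation,
\[
\widehat\mu_0=g+S,\qquad S(s)=\sum_{l\ne0}g(s-2\pi rl).
\]
On $[-\pi r,\pi r]$, the function $S$ and its first four derivatives are $\mathcal{O}(r^{-4})$. In particular, the mass and the second moment of $\mu_0$ are $1+\mathcal{O}(r^{-4})$. Let $\mu$ be the restriction of $\mu_0$ to $|t|\le4\sqrt{\log r}$, normalized to have mass one. Since $\int(1+t^4)e^{t^2/4}\,d\mu_0\le C$, the measure $\mu$ has sub-gaussian norm at most $C$, and
\[
\int(1+t^4)\,d|\mu-\mu_0|\le Cr^{-4}.
\]
Its variance $\alpha^2$ is therefore $1+\mathcal{O}(r^{-4})$. Define $\xi$ by letting $\alpha\xi$ have law $\mu$. Then $\xi$ is admissible, and $r\alpha\xi$ is an integer of the required size.

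Put $\Delta(s)=\widehat\mu(s)-g(\alpha s)$. By the preceding estimates, $\Delta-S$ and its fourth derivative are $\mathcal{O}(r^{-4})$ on all of $\R$. Moreover, $\Delta$ and its first three derivatives vanish at the origin. Thus
\[
|\Delta(s)|\le Cr^{-4}\min\{1,s^4\}+S(s)\mathbf{1}_{\{|s|\ge\pi r\}}.
\]
As $S\le C$, it follows that $|\Delta(s)|\le Cr^{-4}s^4$. The integral of $S$ over any interval of length $2\pi r$ is at most $\sqrt{2\pi}$, so we also have
\[
\int_0^\infty\frac{|\Delta(s)|}{s^{p+1}}\,ds\le Cr^{-4}+C\sum_{l\ge1}(lr)^{-p-1}\le Cr^{-p-1}.
\]
Since $\chi(s)-g(s)=\Delta(s/\alpha)$, these bounds and \eqref{eq:fourier} give \eqref{eq:hyp} with $\eta=Cr^{-p-1}$. Now apply Lemma~\ref{lem:replace}.
\end{proof}

\subsection{Alphabets for flat vectors}

For flat vectors we need a distribution that matches many Gaussian moments and whose characteristic function stays away from $\pm1$ on a very long interval. We place most of its mass at random points and then correct the moments by quadrature.

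\begin{lemma}\label{lem:generic}
Let $m\ge C$ and $N\ge1$, and put $r=\lfloor m/7\rfloor$ and $K=\log\binom{m+N}{m}$. There is an admissible $\xi$ with at most $m$ values such that:
\begin{enumerate}[(i)]
\item $\E\xi^j=\E Z^j$ for $j<2r$, and $\E\xi^{2r}\le\E Z^{2r}$;
\item for some $\theta\ge cK/N$ and $U\ge e^{cK}$,
\[
|\chi(s)|\le\exp(-c\min\{s^2,\theta\})\quad\text{whenever }|s|\le U.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\lfloor\frac14\log_2r\rfloor$ and $\eta=r^{-1/5}$. There are at most $3r$ cells $I\subseteq[0,J]$, and each has length $|I|\le r^{-3/4}$. Choose independent uniform points $t_I\in I$, and define
\[
\nu=(1-\eta)\sum_{I\subseteq[0,J]}|I|\varphi(t_I)(\delta_{t_I}+\delta_{-t_I}),\qquad L(P)=\int P\,d(\gamma-\nu).
\]

\emph{Correcting the moments.} Let $R=6\sqrt r$. We claim that, for every choice of the points $t_I$,
\begin{equation}\label{eq:positive}
L\big((R\pm t)P^2\big)>0\quad\text{whenever }P\ne0\text{ and }\deg P\le r.
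\end{equation}
Put $\psi=P\sqrt\varphi$. The Hermite functions are eigenfunctions of $-d^2/dt^2+t^2/4$ with eigenvalues $j+\frac12$. Hence, in the norm of $L_2(\R)$ and for any polynomial $P$,
\[
\|\psi'\|^2+\tfrac14\|t\psi\|^2\le(\deg P+\tfrac12)\|\psi\|^2.
\]
Normalize $\|\psi\|=1$. Applying this inequality to $P,tP,\dots,t^{r-1}P$ gives $\|\psi'\|^2\le2r$ and $\|t^j\psi\|^2\le(8r)^j$ for $j\le r$. The function $f=(R\pm t)\psi^2$ therefore satisfies
\[
\int f\ge\frac R2,\qquad\int\max\{-f,0\}\le R^{1-2r}(8r)^r=R\Big(\frac29\Big)^r,\qquad\int_{-J}^J|f'|\le6R\sqrt r.
\]
For any point $t$ of a cell $I$ we have $|I|f(t)\le\int_If+|I|\int_I|f'|$. Summing over the cells in $[-J,J]$, we obtain
\[
\int(R\pm t)P^2\,d\nu\le(1-\eta)\Big(\int f+R(2/9)^r+6Rr^{-1/4}\Big)<\int f
\]
for large $r$. This proves \eqref{eq:positive}.

Adding the two inequalities in \eqref{eq:positive} shows that Lemma~\ref{lem:gauss} applies to $L$. Its quadrature $\sigma$ is symmetric, by uniqueness. Taking $P$ of degree $r-1$ that vanishes at all atoms but one, we see from \eqref{eq:positive} that every atom lies in $[-R,R]$. Let $\xi$ have law $\nu+\sigma$. It takes at most $7r$ values and satisfies (i). Together with $|\xi|\le6\sqrt r$, property (i) gives $(\E\xi^{2j})^{1/(2j)}\le C\sqrt j$ for all $j\ge1$, so $\xi$ is admissible.

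\emph{The characteristic function.} For $|s|\le1$, Taylor's formula gives
\[
\tfrac12\le\chi(s)\le1-s^2/2+s^4/8\le e^{-s^2/4}.
\]
By symmetry, it remains to prove (ii) for $s\ge1$.

The mean of $\nu$ is $(1-\eta)\gamma|_{[-J,J]}$. For large $r$, both $\nu$ and its mean have mass at least $1-2\eta$, so $|\chi-g|\le4\eta+|\widehat\nu-\E\widehat\nu|$. For fixed $s$, the number $\widehat\nu(s)$ is a sum of independent terms, one for each cell, and a term of level $j$ is bounded by $|I|e^{-j^2/2}$. The squares of these bounds sum to at most $C/r$. Also, $\widehat\nu$ is $1$-Lipschitz, because $\int|t|\,d\nu\le\E|\xi|\le1$. Hoeffding's inequality and a union bound over a $1/r$-net now show that, for any given $V\ge1$, with probability at least $3/4$,
\begin{equation}\label{eq:hoeffding}
|\chi(s)-g(s)|\le4r^{-1/5}+C\sqrt{\log(rV)/r}\quad\forall\,s\in[0,V].
\end{equation}

Suppose first that $N\le m$. Put $\theta=\log(2em/N)$, so that $K\le\theta N\le C\sqrt{mN}$. Take $U=V=e^{c_1K}$. If the absolute constant $c_1$ is small and $m$ is large, the right side of \eqref{eq:hoeffding} is at most $\frac1{10}(N/m)^{1/8}\le\frac18e^{-\theta/8}$. For $1\le s\le U$ and $y=\min\{s^2,\theta\}\ge1$, we conclude that
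\[
|\chi(s)|\le e^{-y/2}+\tfrac18e^{-y/8}\le e^{-y/8}.
\]

Suppose next that $N>m$, so that $K\le m\log(2eN/m)\le C\sqrt{mN}$. For a small absolute constant $c_2$, put
\[
\tau=c_2(m/N)^{1/4},\qquad\theta=\tau^2,\qquad U=\tau^{-r/8}.
\]
Then $\theta\ge cK/N$ and $U\ge e^{cK}$. With $V=r$, inequality \eqref{eq:hoeffding} gives $|\chi|\le0.7$ on $[1,r]$.

For $s\ge r$, consider the $r$ cells in $[0,1]$. Each $st_I$ is uniform on an interval of length at least one, so $\prob{|\sin st_I|\le\tau}\le C\tau$. The probability that $|\sin st_I|\le\tau$ for at least half of these cells is at most $2^r(C\tau)^{r/2}\le\tau^{r/4}$. Take a union bound over a $\tau/2$-net of $[r,U]$ with at most $3U/\tau$ points. With probability at least $3/4$, every $s\in[r,U]$ then satisfies $|\sin st_I|\ge\tau/2$ for at least half of the cells. Each of these atoms has mass at least $c/r$, and hence
\[
1-|\chi(s)|\ge\tfrac12\E\sin^2(s\xi)\ge c\tau^2.
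\]
In both cases, (ii) holds for some choice of the points $t_I$.
\end{proof}

\section{Proof of main results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For an $N$-flat unit vector $x$, put $D(s)=|\prod_j\chi(x_js)-g(s)|$. Since $g(s)=\prod_jg(x_js)$, we have
\begin{equation}\label{eq:telescope}
D(s)\le\sum_j|\chi(x_js)-g(x_js)|.
\end{equation}
If $\xi$ is a random sign, this gives $D(s)\le C\min\{1,s^4/N\}$. Then $b_N(\xi)\le Cc_pN^{-1/4}$ by \eqref{eq:fourier}. As $\binom{m+N}{m}\le(2N)^m$, all three statements follow when $m$ is bounded by an absolute constant. We may therefore assume that $m$ is large.

Statement (a) is Lemma~\ref{lem:real} with $r=\lfloor m/16\rfloor$. Statement (b) is Lemma~\ref{lem:integer} with $r=\lfloor m/(4\sqrt{\log m})\rfloor$.

For (c), take $\xi,r,K,\theta,U$ from Lemma~\ref{lem:generic}, and define $s_0\ge1$ by $s_0^2=r\sqrt N/4$. Property (i) and Taylor's formula give $|\chi(s)-g(s)|\le2s^{2r}/(2^rr!)$. Using \eqref{eq:telescope} and $\sum_jx_j^{2r}\le N^{1-r}$, we get
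\[
\int_0^{s_0}\frac{D(s)}{s^{p+1}}\,ds\le2N\Big(\frac{es_0^2}{2rN}\Big)^r\le2(2N)^{-r/4}\le2e^{-cK}.
\]
Flatness implies $\min\{x_j^2s^2,\theta\}\ge x_j^2\min\{s^2,\theta N\}$. For $s_0\le s\le U$, property (ii) therefore gives
\[
D(s)\le2\exp(-c\min\{s_0^2,\theta N\})\le2e^{-cK},
\]
where we used $K\le m\log(2N)\le Cs_0^2$. Finally, $\int_U^\infty D(s)s^{-p-1}\,ds\le2/U\le2e^{-cK}$. Inserting these three estimates in \eqref{eq:fourier} proves (c).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:flat}(a)]
By \eqref{eq:T}, we have $(2-p)T^{-p-1}\le\varepsilon$. Apply Theorem~\ref{thm:bias}(a) with $m=\lceil C_1T\rceil$, or Theorem~\ref{thm:bias}(b) with $m=\lceil C_1T\sqrt{\log T}\rceil$. If $C_1$ is a large absolute constant, either choice gives $b_1(\xi)\le\varepsilon/4$. In the setting of Theorem~\ref{thm:flat}(a), Theorem~\ref{thm:bias}(c) gives $b_N(\xi)\le\varepsilon/4$. In each case, apply Lemma~\ref{lem:conc} to the $\binom n2$ normalized differences of points of $X$. The probability that \eqref{eq:embed} fails is at most $n^2e^{-ck\varepsilon^2}\le\rho$.
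\end{proof}

\section{Optimality of the Alphabets}\label{sec:lower}

When $T=2$, Theorem~\ref{thm:lower} holds with $X=\{0,e_1\}$ and a small constant $c$. Assume from now on that $T>2$. Then $p<2$, $\varepsilon\le1/4$, and
\[
\delta:=\frac{\varepsilon}{2-p}=T^{-p-1}.
\]
Call $(u,v)\in\R^k\times\R^k$ a \emph{Euclidean pair} if
\[
\big|\|au+bv\|_p-1\big|\le3\varepsilon\quad\text{whenever }a^2+b^2=1.
\]
We first show that the ratios $u_i/v_i$ of such a pair, weighted by $|v_i|^p$, behave like those of two independent standard Gaussians $Z,Z'$. For $h>0$, let
\[
P(h)=\sum_{i:\,v_i\ne0}|v_i|^p\frac{h^2v_i^2}{u_i^2+h^2v_i^2},\qquad
P_\gamma(h)=\beta_p^{-p}\,\E\Big[|Z'|^p\frac{h^2Z'^2}{Z^2+h^2Z'^2}\Big].
\]

\begin{lemma}\label{lem:inversion}
Every Euclidean pair satisfies
\begin{equation}\label{eq:inversion}
|P(h)-P_\gamma(h)|\le C\delta\max\{1,h^{-p}\}\quad\forall\,h>0.
\end{equation}
In particular,
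\begin{equation}\label{eq:zeros}
\sum_{i:\,u_i=0}|v_i|^p\le\frac CT.
\end{equation}
\end{lemma}

\begin{proof}
For $\operatorname{Re}z>0$ and principal powers, the derivative of $s^{p+1}(z\pm\ii s)^{-p-1}$ with respect to $s>0$ is $(p+1)zs^p(z\pm\ii s)^{-p-2}$. Integrating over $(0,\infty)$ for both signs, with $z=h+\ii a$, gives
\[
\int_\R\frac{|t-a|^p}{(h+\ii t)^{p+2}}\,dt=-\frac{2\sin(\pi p/2)}{(p+1)(h+\ii a)}.
\]
Consequently, the kernel
\[
\kappa_h(t)=-\frac{(p+1)h}{2\sin(\pi p/2)}\operatorname{Re}\big[(h+\ii t)^{-p-2}\big]
\]
satisfies $\int|t-a|^p\kappa_h(t)\,dt=h^2/(a^2+h^2)$ for all real $a$. It also has integral zero. Since $\E|Z+tZ'|^p=\beta_p^p(1+t^2)^{p/2}$, it follows that
\[
P(h)-P_\gamma(h)=\int_\R\Big(\|u+tv\|_p^p-(1+t^2)^{p/2}\Big)\kappa_h(t)\,dt.
\]
The expression in parentheses has absolute value at most $C\varepsilon(1+t^2)^{p/2}$. Hence
\[
|P(h)-P_\gamma(h)|\le C\delta\int_\R\Big(\frac{1+t^2}{h^2+t^2}\Big)^{p/2}\frac{h\,dt}{h^2+t^2}\le C\delta\max\{1,h^{-p}\}.
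\]
Integrating first in $Z$, whose density is bounded, shows that $P_\gamma(h)\le Ch$. The left side of \eqref{eq:zeros} is therefore at most $P(1/T)\le C/T+C\delta T^p\le C/T$.
\end{proof}

The next estimate is needed only for integer entries. The exact rate $\pi/2$ in its exponent is what produces the power $\frac12$ of $\log T$. We set $0^z=0$ when $\operatorname{Re}z>0$.

\begin{lemma}\label{lem:mellin}
Let $(u,v)$ be a Euclidean pair, and let $z=p/2+\ii t$ with $|t|\le\Lambda:=\pi^{-1}\log T$. Then
\[
\Big|\sum_i|u_i|^z|v_i|^{\bar z}\Big|\le C(1+|t|)e^{-\pi|t|/2}.
\]
\end{lemma}

\begin{proof}
Put $Q=\|v\|_p^p-P$ and $Q_\gamma=1-P_\gamma$. Since $\varepsilon\le\delta$, the bound \eqref{eq:inversion} also holds for $Q-Q_\gamma$. Moreover, $a^2/(a^2+h^2)\le\min\{1,|a/h|^p\}$, so both $Q$ and $Q_\gamma$ lie between $0$ and $C\min\{1,h^{-p}\}$. Substituting $y=\max\{h,1/h\}^{p/2}$ on each side of $h=1$, we obtain
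\[
\int_0^\infty|Q(h)-Q_\gamma(h)|\,h^{p/2-1}\,dh\le C\int_1^\infty\min\{\delta,y^{-2}\}\,dy\le C\sqrt\delta\le\frac CT.
\]
We now use the identity
\[
\int_0^\infty\frac{a^2}{a^2+h^2}\,h^{z-1}\,dh=\frac{\pi|a|^z}{2\sin(\pi z/2)},\qquad0<\operatorname{Re}z<2,
\]
with $a=u_i/v_i$ and with $a=Z/Z'$. As $p-z=\bar z$ and $|\sin(\pi z/2)|\le e^{\pi|t|/2}$, it yields
\[
\Big|\sum_i|u_i|^z|v_i|^{\bar z}-\beta_p^{-p}\big|\E|Z|^z\big|^2\Big|\le\frac{Ce^{\pi|t|/2}}T\le Ce^{-\pi|t|/2}.
\]
Finally, $\E|Z|^z=\pi^{-1/2}2^{z/2}\Gamma(\frac{z+1}2)$, and Stirling's formula bounds its squared modulus by $C(1+|t|)e^{-\pi|t|/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By using only the first $\lceil T\rceil$ coordinates, we may assume that $d=\lceil T\rceil\ge3$. Consider the planes $\operatorname{span}\{e_j,e_l\}$ and $\operatorname{span}\{e_j-e_l,e_r\}$, where $j,l,r$ are distinct. Let $X$ consist of the origin and a minimal $\varepsilon$-net of the unit circle of each plane. Then $|X|\le Cd^3/\varepsilon\le C\varepsilon^{-5/2}$.

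Let $\Psi$ satisfy \eqref{eq:embed}. On each of these planes, its $\ell_2\to\ell_p$ norm $B$ satisfies $B\le1+\varepsilon+\varepsilon B$, so $B\le1+3\varepsilon$. Every unit vector $x$ of the plane also satisfies $\|\Psi x\|_p\ge1-\varepsilon-\varepsilon B\ge1-3\varepsilon$. Thus
\begin{equation}\label{eq:pairs}
(\Psi e_j,\Psi e_l)\quad\text{and}\quad\big(\Psi(e_j-e_l)/\sqrt2,\ \Psi e_r\big)
\end{equation}
are Euclidean pairs.

Delete the zero rows of $\Psi$. Define the weight and the collision probability of row $i$ by
\[
w_i=\frac1d\sum_j|\Psi_{ij}|^p,\qquad q_i=\frac1{d^2}\#\{(j,l):\Psi_{ij}=\Psi_{il}\}.
\]
The total weight $W=\sum_iw_i=d^{-1}\sum_j\|\Psi e_j\|_p^p$ lies in $[1/16,4]$. Let $\E_w$ denote the average over the rows with weights $w_i/W$. We have
\[
\sum_iw_iq_i=\frac1{d^3}\sum_{j,l,r}\ \sum_{i:\,\Psi_{ij}=\Psi_{il}}|\Psi_{ir}|^p.
\]
For distinct $j,l,r$, the inner sum is at most $C/T$, by \eqref{eq:zeros} and \eqref{eq:pairs}. The remaining triples form a fraction at most $3/d$ of all triples, and their inner sums are at most $4$. Therefore
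\begin{equation}\label{eq:collision}
\E_wq_i\le C/T.
\end{equation}
A row with $m$ distinct values has $q_i\ge1/m$, by the Cauchy-Schwarz inequality. This proves (a).

For (b), write $\Psi_{ij}=\lambda_ia_{ij}$ with $\lambda_i>0$ and $a_{ij}\in\{-M,\dots,M\}$, and put
\[
s_i=\Big(\frac1d\sum_j|a_{ij}|^p\Big)^{1/p}.
\]
We bound $\E_w\log s_i$ from both sides.

\emph{The typical entry is large.} At least half of the entries $a_{ij}$ of row $i$ lie in $[-2s_i,2s_i]$, and this interval contains at most $4s_i+1$ integers. Hence $q_i\ge1/(20\max\{1,s_i\})$. By \eqref{eq:collision} and Jensen's inequality,
\[
\E_w\log\max\{1,s_i\}\ge\log T-C.
\]
Again by \eqref{eq:collision}, the rows with $s_i<1$ have total normalized weight at most $C/T$. They are nonzero, so they satisfy $s_i\ge1/d$. Since $(\log d)/T\le C$, we conclude that
\begin{equation}\label{eq:large}
\E_w\log s_i\ge\log T-C.
\end{equation}

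\emph{The typical entry is much smaller than $M$.} Define
\[
F_i(z)=\frac1d\sum_j|\Psi_{ij}|^z,\qquad H(t)=\frac1W\sum_i|F_i(p/2+\ii t)|^2.
\]
The Cauchy-Schwarz inequality gives $|F_i(p/2+\ii t)|^2\le w_i$, so $H\le1$. For $|t|\le\Lambda$, expand each square as a sum over pairs of columns. Lemma~\ref{lem:mellin} applies to the pairs of distinct columns, and the diagonal pairs contribute at most $1/d\le e^{-\pi|t|}$ to $H(t)$. Thus
\begin{equation}\label{eq:H}
H(t)\le C(1+|t|)e^{-\pi|t|/2}\quad\text{for }|t|\le\Lambda.
\end{equation}

The entire function $f_i(z)=(\lambda_iM)^{-z}F_i(z)$ is bounded by one on the half-plane $\operatorname{Re}z\ge p/2$, and $f_i(p)=(s_i/M)^p>0$. The Poisson inequality for bounded analytic functions \cite[Chapter II]{Gar} gives
\[
\log f_i(p)\le\int_\R\log|f_i(p/2+\ii t)|\,d\omega(t),\qquad d\omega(t)=\frac1\pi\,\frac{p/2}{(p/2)^2+t^2}\,dt.
\]
Multiply this inequality by two and subtract $\log f_i(p)$. On the line $\operatorname{Re}z=p/2$ we have $|f_i(z)|^2/f_i(p)=|F_i(z)|^2/w_i$, so the result is
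\[
p\log\frac{s_i}M\le\int_\R\log\frac{|F_i(p/2+\ii t)|^2}{w_i}\,d\omega(t).
\]
Now average over the rows and use the concavity of the logarithm. By \eqref{eq:H} and $H\le1$,
\begin{align*}
p\,\E_w\log\frac{s_i}M\le\int_\R\log H\,d\omega
&\le C-\frac\pi2\int_{-\Lambda}^\Lambda|t|\,d\omega(t)\\
&=C-\frac p4\log\Big(1+\frac{4\Lambda^2}{p^2}\Big)\le C-\frac p2\log\Lambda.
\end{align*}
Together with \eqref{eq:large}, this gives $\log M\ge\log T+\frac12\log\Lambda-C$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}(b)]
Let $E\colon\R^{\lceil T\rceil}\to\R^d$ be the isometry that repeats each coordinate $N$ times, divides by $\sqrt N$, and pads with zeros. Every vector in its range is $N$-flat. Let $X$ be the image under $E$ of the set given by Theorem~\ref{thm:lower}.

Suppose that $\Psi$ satisfies \eqref{eq:embed} on $X$ and has at most $m$ values in each row. An entry of $\Psi E$ is determined by a multiset of $N$ values from the corresponding row of $\Psi$. Each row of $\Psi E$ therefore has at most $\binom{m+N}{m}$ values. Theorem~\ref{thm:lower}(a) gives $T\le C\binom{m+N}{m}$, and hence
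\[
\varepsilon\ge(2-p)T^{-3}\ge C^{-3}(2-p)\binom{m+N}{m}^{-3}.
\]
This contradicts the hypothesis if its constant $c$ is small enough.
\end{proof}

\begin{remark}
These results also say how close to an equality Khintchine's inequality can be. For a random variable $\xi$, let $A_p(\xi)$ and $B_p(\xi)$ be the infimum and the supremum of $(\E|\sum_jx_j\xi_j|^p)^{1/p}$ over all unit vectors $x$. Among the nonzero $\xi$ with at most $m\ge2$ values,
\[
\inf_\xi\frac{B_p(\xi)}{A_p(\xi)}=1+\Theta\big((2-p)m^{-p-1}\big),
\]
uniformly for $p\in[1,2]$. The upper bound follows from Theorem~\ref{thm:bias}(a) when $(2-p)m^{-p-1}$ is small, and from the classical inequality for signs otherwise. For the lower bound, apply Theorem~\ref{thm:lower}(a) to the matrix whose rows are the possible values of $(\xi_1,\dots,\xi_d)/A_p(\xi)$, each multiplied by the $p$-th root of its probability.
\end{remark}

\end{document}
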